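# Giant Clusters of Normal Means Under a Dirichlet Process Prior With Large Precision

Claude

*Autonomous unpublished manuscript*

A Dirichlet process prior with large precision says that a set of normal means are nearly all distinct. This article asks whether the posterior agrees. The means lie in $\mathbb R^d$ and are sampled independently, the base measure is flat, and the precision per unit volume is $\lambda n$. For fixed $\lambda$ and any distribution of the means, the limits of the estimator and of the cluster counts are found. If $d\le2$, no cluster holds a positive fraction of the sample. If $d\ge3$, $\lambda$ is small, and the means form sufficiently tight and distant clumps, each clump produces exactly one giant cluster. This can happen when no two true means are equal. Raising the precision can then raise the share of the largest cluster from nearly 0 to nearly 1. For equal means in the plane, with $\lambda$ tending to 0 more slowly than any power of $n$, there is a sharp transition at $\lambda$ of order $1/\log^2n$.

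KEY WORDS: Bose–Einstein condensation; Gamma process; Gibbs sampler; Mixtures of Dirichlet processes; Random partition.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent normal vectors in $\mathbb R^d$ with means $X_1,\dots,X_n$ and identity covariance. Model the means as a sample from a distribution that has a Dirichlet process prior (Ferguson 1973) with precision $A_0$ and base measure $G_0$. Ties among the means then divide the sample into clusters.

Escobar (1994) used this model, with $d=1$, to estimate the means. He took $G_0$ uniform on an interval covering the data, as a substitute for a flat prior, and let $A_0$ be as large as $n$ or $n^2$. His guide to these values was a table of the prior expected number of clusters (see also Antoniak 1974). Small $A_0$ means a few large clusters, and large $A_0$ means many small ones. The question studied here is whether this reading of $A_0$ remains correct after the data are seen.

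The results on posterior clustering that I know of concern a precision that is fixed, decreasing, or drawn from a fixed hyperprior. Miller and Harrison (2013) showed that the number of clusters is inconsistent even when all the means are equal. Ascolani, Lijoi, Rebaudo, and Zanella (2023) and Ohn and Lin (2023) studied remedies based on a random or decreasing precision. The closest result is that of Ascolani (2026). For fixed $A_0$, a compactly supported base measure, and data from a $k$-component mixture, $k$ clusters hold all but a vanishing fraction of the sample, in every dimension. Ignatiadis and Kankanala (2026) bounded the risk of the estimator, also for fixed $A_0$.

At large precision the answer depends on the dimension. The posterior can store only a limited fraction of the sample in small clusters when $d\ge3$, and the excess condenses. This is the mechanism of Bose–Einstein condensation. It is well understood for the cycles of spatial random permutations (Betz and Ueltschi 2011; Bogachev and Zeindler 2015; Elboim and Peled 2019). That work rests on weights that depend only on cycle lengths. The posterior has no such form, since the weight of a cluster depends on which observations it contains. The proofs here use two other tools. Escobar's Gibbs step yields a self-consistency equation, and an exact identity for splitting an atom determines how the condensate is divided among clusters.

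Section 2 gives the limit for an arbitrary distribution of the means. Section 3 treats equal means, including the critical dimension $d=2$. Section 4 treats clumpy and continuous distributions. Section 5 concludes, and the Appendix contains the proofs.

## 2. THE LIMITING ESTIMATOR

### 2.1 The Flat Base Measure

Let $G_0$ be uniform on a box $\Omega$, and put
$$\lambda_n=\frac{A_0}{n\,\mathrm{vol}(\Omega)}.$$
Write $\phi$ for the standard normal density on $\mathbb R^d$. The *flat posterior* gives to a partition into clusters $S$, with locations $x_S\in\mathbb R^d$, a weight proportional to
$$\prod_S\Big\{n\lambda_n\,(|S|-1)!\prod_{i\in S}\phi(Y_i-x_S)\,dx_S\Big\}.\tag{1}$$
The Dirichlet process posterior is (1) conditioned on every $x_S$ lying in $\Omega$. Given the partition, $x_S$ is $N(\bar Y_S,I/|S|)$ under (1). So if $\Omega$ extends at least $2\sqrt{\log n}$ beyond the data on every side, the two posteriors differ by at most $2d/n$ in total variation. We work with (1), and all statements about clusters carry over to such boxes. For these boxes $\lambda_n\to\lambda>0$ implies $A_0/n\to\infty$, so the prior expects $(1-o(1))n$ clusters.

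The data are independent with density $f=\phi*G$, where $G$ is the true distribution of the means. Limits of random quantities are in posterior probability, for almost every data sequence. For a posterior draw, define

- $\nu_n=n^{-1}\sum_i\delta_{X_i}$;
- $N_i$, the size of the cluster containing $i$;
- $K_j$, the number of clusters of size $j$, and $K=\sum_jK_j$;
- $M_1\ge M_2\ge\cdots$, the cluster sizes divided by $n$.

### 2.2 A Self-Consistency Equation

For $\lambda>0$ and a finite measure $\mu$, let
$$q_\mu=\lambda+\phi*\mu,\qquad D_\mu(x)=\int\phi(y-x)\frac{f(y)}{q_\mu(y)}\,dy .$$
With $\lambda=\lambda_n$ and $\nu_{-i}=n^{-1}\sum_{l\ne i}\delta_{X_l}$, the Gibbs step of Escobar (1994, Theorem 1) is
$$P(X_i\in dx\mid X_{-i},\mathbf Y)=\frac{\phi(Y_i-x)\{\lambda\,dx+\nu_{-i}(dx)\}}{q_{\nu_{-i}}(Y_i)}.\tag{2}$$
Averaging over $i$ suggests the equation
$$\nu=T\nu,\qquad\text{where}\quad T\mu(dx)=D_\mu(x)\{\lambda\,dx+\mu(dx)\}.\tag{3}$$

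**Theorem 1.** For every $G$ and $\lambda>0$, exactly one probability measure $\nu$ solves (3). The function $D=D_\nu$ is at most 1, and
$$\nu(dx)=\frac{\lambda D(x)}{1-D(x)}\,dx+\nu_c(dx),\tag{4}$$
where $\nu_c$ is carried by the Lebesgue null set $\{D=1\}$. This set is empty if $d\le2$ or if $\lambda\ge(4\pi)^{-d/2}$. As $\lambda\to0$, $\nu$ converges weakly to $G$.

At $\lambda=0$, the condition $D\le1$ is Lindsay's (1983) characterization of nonparametric maximum likelihood. The first term of (4) is the Bose–Einstein occupation density for the energy $-\log D$. Call $\nu_c$ the *condensate*. Call the solution *regular* if the Hessian of $D$ is nonsingular wherever $D=1$. A regular solution has only finitely many such points.

### 2.3 Estimates and Cluster Sizes

**Theorem 2.** Let $G$ be arbitrary, and let $\lambda_n\to\lambda\in(0,\infty)$.

(a) $\nu_n\to\nu$ weakly, and $\max_i|E[X_i\mid\mathbf Y]-Y_i-\nabla\log q_\nu(Y_i)|\to0$.

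(b) For each $j$,
$$\frac{K_j}n\to\frac\lambda j\int D^j\,dx,\qquad\text{and}\qquad\frac Kn\to-\lambda\int\log(1-D)\,dx.$$

(c) $M_1\le\max_x\nu\{x\}+o_P(1)$. In particular, $M_1\to0$ if $d\le2$.

(d) If the solution is regular, then for each $l$, $M_l$ converges to the mass of the $l$th largest atom of $\nu_c$, or to 0 if there is no such atom.

By (b), clusters of bounded size account for the mass of the first term of (4). Part (d) does not follow from weak convergence, since an atom of $\nu$ could be the limit of many nearby clusters. In spatial random permutations the condensate is in fact shared among infinitely many cycles, with a Poisson–Dirichlet law. Here each atom is a single cluster.

## 3. EQUAL MEANS

Let $G$ be a point mass, which may be placed at 0. The constants in this section come from the equation
$$U(x)=\int_{\mathbb R^d}\frac{\cosh(x\cdot x')-1}{U(x')}\,dx'.\tag{5}$$
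Call $U$ *tempered* if $U(x)e^{-|x|^2/2}/\min(|x|^2,1)$ is positive for $x\ne0$, and both it and its reciprocal are bounded by a polynomial in $|x|$.

### 3.1 Fixed $\lambda$

**Theorem 3.** Equation (5) has exactly one tempered solution $U$. If $G=\delta_0$, the solution of (3) is regular for every $\lambda$, and $\nu_c=m(\lambda)\delta_0$ for some $m(\lambda)\ge0$. If also $d\ge3$, then $\int dx/U<\infty$ and
$$m(\lambda)=1-\sqrt\lambda\int\frac{dx}{U(x)}+o(\sqrt\lambda)\qquad(\lambda\to0).$$

So for $d\ge3$ and small $\lambda$, one cluster holds nearly the whole sample, although the prior expects nearly every mean to be distinct.

### 3.2 Slowly Decreasing $\lambda$

In the plane every fixed $\lambda$ destroys the giant cluster. The next theorem finds how fast $\lambda_n$ must decrease to restore it. Put $c_d=\int x_1^2\,dx/U(x)$.

**Theorem 4.** Let $G=\delta_0$, $\lambda_n\to0$, and $\log(1/\lambda_n)=o(\log n)$.

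(a) If $d\ge3$, then $M_1\to1$.

(b) If $d=2$ and $(2\pi/c_2)\sqrt{\lambda_n}\,\log n\to b\in[0,\infty]$, then
$$M_1\to(1-b)_+,\qquad M_2\to0 .$$
Moreover, for a uniformly chosen index $i$, $\log N_i/\log n$ converges in distribution to $\min(V/b,1)$, where $V$ is uniform on $(0,1)$.

The critical precision per unit volume in the plane is therefore $(c_2/2\pi)^2\,n/\log^2n$. The law of $\log N_i/\log n$ has the form found for planar permutations by Elboim and Peled (2019, Theorem 1.2). Their threshold involves one logarithm. The square appears here because the posterior creates its own energy function, whose curvature is of order $\sqrt\lambda$.

*Table 1. Limiting Share of the Largest Cluster When All Means Are Equal*

| $\lambda_n$ | $d=2$ | $d\ge3$ |
|---|---|---|
| $\beta/\log^2n$ | $(1-2\pi\sqrt\beta/c_2)_+$ | 1 |
| small fixed $\lambda$ | 0 | $1-(1+o(1))\sqrt\lambda\int dx/U$ |
| fixed $\lambda\ge(4\pi)^{-d/2}$ | 0 | 0 |

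## 4. CLUMPY AND CONTINUOUS DISTRIBUTIONS

Escobar's simulations drew the means from two-point distributions and from normal distributions. The next theorem covers multivariate versions of both, with the two points far apart or the variance small.

**Theorem 5.** Let $d\ge3$. Fix $\lambda>0$, $\eta>0$, and positive $p_1,\dots,p_k$ with sum 1. There is a $\delta>0$ with the following property. Suppose that $G=\sum_jp_jG_j$, where the $G_j$ are probability measures with $G_j\{|x-\theta_j|>\delta\}\le\delta$, and the points $\theta_j$ are at least $1/\delta$ apart. Then the solution is regular, and $\nu_c=\sum_jm_j\delta_{x_j}$ with
$$|x_j-\theta_j|<\eta,\qquad|m_j-p_j\,m(\lambda/p_j)|<\eta .$$

By Theorem 2(d), the $m_j$ are the limiting shares of the giant clusters. The theorem does not require $G$ to have atoms, which has the following consequence.

**Corollary.** Let $d\ge3$ and $0<\eta<1/2$. There are $\tau>0$ and $0<\lambda_0<\lambda_1$ such that, when $G=N(0,\tau^2I)$ and $\lambda_n\to\lambda$, the following hold with posterior probability tending to 1:

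- $M_1<\eta$ if $0<\lambda\le\lambda_0$;
- $M_1>1-\eta$ if $\lambda=\lambda_1$;
- $M_1<\eta$ if $\lambda\ge(4\pi)^{-d/2}$.

Here the true means are all different. Strengthening the prior belief that they are different, by raising $\lambda$ from $\lambda_0$ to $\lambda_1$, leads the posterior to declare nearly all of them equal.

## 5. CONCLUSION

With a flat base measure and precision per unit volume of order $n$, the prior's prediction of no giant cluster is correct on the line and in the plane, for every $G$. From dimension three on it can fail, and the share of the largest cluster need not be monotone in the precision. A large posterior cluster is then not evidence that any means are equal.

Several cases are left open. It is not shown that $\{\lambda:m(\lambda)>0\}$ is an interval. The division of a condensate at a degenerate maximum of $D$ is not determined. Polynomially small $\lambda_n$, boxes with a fixed margin around the data, and hyperpriors on $A_0$ are not covered.

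## APPENDIX: PROOFS

Unless stated otherwise, positive constants $c$ and $C$ depend only on $d$ and an upper bound for $\lambda$. For a signed measure $\sigma$, $\|\sigma\|$ is the supremum of $\int t\,d\sigma$ over functions $t$ that are bounded by 1 and 1-Lipschitz. Note that $T\mu$ is always a probability measure. Also, $0<D_\mu\le\phi*f/\lambda$, and the derivatives of $D_\mu$ of order at most 3 are bounded by $C/\lambda$.

### A.1 Proof of Theorem 1

*Part A: Existence and form.* The function $g=\phi*f/\lambda$ is integrable and vanishes at infinity. Choose $R_0$ so that $g\le1/2$ for $|x|>R_0$. Consider the probability measures satisfying
$$\mu\{|x|>R\}\le2\lambda\int_{|x|>R}g\,dx\quad\text{for all }R\ge R_0 .$$
They form a nonempty, convex, weakly compact set, which $T$ maps continuously into itself. The Schauder–Tychonoff theorem gives a solution.

Any solution satisfies $(1-D)\nu=\lambda D\,dx$. Thus $\{D\ge1\}$ is Lebesgue null, the open set $\{D>1\}$ is empty, and (4) holds. If $D(x_0)=1$, then $1-D(x)\le C|x-x_0|^2/\lambda$. For $d\le2$ this would make the density in (4) nonintegrable. If $\lambda\ge(4\pi)^{-d/2}$, then $D<\phi*\phi*G/\lambda\le1$.

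*Part B: Stability and uniqueness.*

**Lemma A.1.** Let $\nu$ solve (3), and let $\mu$ be a probability measure with $\|T\mu-\mu\|\le\gamma$, where $\gamma>0$. Then
$$\int|q_\mu^{-1}-q_\nu^{-1}|\,f\,dy\le C\lambda^{-C}\gamma^c .$$
The same bound holds for $D_\mu-D_\nu$ in $L^1$ and in the uniform $C^2$ norm.

*Proof.* Put $u=1-D_\nu$ and $\tilde u=1-D_\mu$. Define $\eta$ by $\lambda^{d+2}\eta^{d+3}=C_0\gamma$, with $C_0$ large. We may assume $\eta<1$, since the integral is at most $1/\lambda$.

Suppose that $\tilde u<-\eta/2$ somewhere, and take $t=\min\{1,(-\tilde u)_+\}$. Then
$$C\gamma/\lambda\ge\int t\,d(T\mu-\mu)\ge\lambda\int t\,dx\ge c\lambda\eta(\lambda\eta)^d,$$
which is impossible for large $C_0$. Hence $\tilde u\ge-\eta/2$.

Now take $t=(\tilde u-u)/(\tilde u+\eta)$. Then $t\le1$, and both $|t|$ and its Lipschitz constant are at most $C/(\lambda\eta^2)$. Let $h(s)=(1-s)/(s+\eta)$, which is decreasing for $s>-\eta$. We obtain
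$$\int(\tilde u-u)\,d\mu\le\int t\tilde u\,d\mu+\eta\le\lambda\int(\tilde u-u)h(\tilde u)\,dx+C\eta\le\lambda\int(\tilde u-u)h(u)\,dx+C\eta .$$
By (4),
$$\int(\tilde u-u)\,d\nu\ge\lambda\int(\tilde u-u)\frac{D}{u}\,dx-\frac\eta2 .$$
The difference of the two integrands is
$$(\tilde u-u)\Big\{h(u)-\frac Du\Big\}=\frac{u-\tilde u}{u+\eta}\cdot\frac{\eta D}{u}\le\frac{\eta D}u,$$
and $\lambda\int D/u\,dx\le1$. Therefore
$$\int\frac{(q_\mu-q_\nu)^2}{q_\mu q_\nu}f\,dy=\int(\tilde u-u)\,d(\mu-\nu)\le C\eta .$$
The Cauchy–Schwarz inequality gives the first claim. Convolving with $\phi$ and its derivatives gives the others. ∎

If $\mu$ is a second solution, letting $\gamma\to0$ gives $\phi*\mu=\phi*\nu$, so $\mu=\nu$.

*Part C: Small $\lambda$.* We have $\int f^2/q_\nu=\int D\,dG\le1$. Let $\nu_0$ be a vague limit point as $\lambda\to0$, and put $f_0=\phi*\nu_0$. Fatou's lemma gives $\int f^2/f_0\le1$. Since $\int f_0\le1$, it follows that $\int(f-f_0)^2/f_0\le0$. Hence $\nu_0=G$. ∎

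### A.2 Proof of Theorem 2

Parts A–C are proved both in the setting of Theorem 2 and in that of Theorem 4. We write $\lambda$ for $\lambda_n$. In the first setting $\nu$ and $D$ belong to the limit of $\lambda_n$. Replacing $\lambda_n$ by its limit changes $T\mu$ and $D_\mu$ by $o(1)$ in all the norms used, uniformly in $\mu$. In the second setting $\nu$ and $D$ belong to $\lambda_n$.

Let $F_n$ be the empirical distribution of the data and $F$ their true distribution. Almost surely $\|F_n-F\|\to0$. In the second setting, almost surely $\max_i|Y_i|\le\frac12\log n$ and $\|F_n-F\|\le n^{-c}$ for large $n$. The latter follows from Hoeffding's inequality on a grid of cubes. Fix such a data sequence. From now on $P$ and $E$ refer to the posterior.

*Part A: The Gibbs step.* The argument is the conditional centering that Chatterjee (2007) used for mean-field equations. Fix a measurable $t$ with $|t|\le1$. Let $t_i$ be either $t(X_i)$ or $t(X_i)1\{N_i=j\}$ with $j$ fixed, and put $\xi_i=t_i-E[t_i\mid X_{-i}]$. Constants may depend on $j$.

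For $l\ne i$, let $\xi_i^{(l)}$ be the same expression with $X_l$ deleted from $t_i$ and from (2). It does not involve $X_l$, so $E\xi_l\xi_i^{(l)}=0$. The deletion changes at most $j$ of the $t_i$, and changes each conditional expectation by at most $C/(n\lambda)$. Hence $\sum_{i\ne l}|\xi_i-\xi_i^{(l)}|\le C/\lambda$, and
$$E\Big(n^{-1}\sum_i\xi_i\Big)^2\le\frac C{n\lambda}.\tag{A.1}$$
Replacing $\nu_{-i}$ by $\nu_n$ in (2) costs $C/(n\lambda)$. The resulting conditional expectation is a function of $Y_i$ with Lipschitz constant $C/\lambda$. Thus
$$E\Big|\int t\,d(T\nu_n-\nu_n)\Big|\le r_n:=C(n\lambda)^{-1/2}+C\|F_n-F\|/\lambda .$$

By (2), $P(|X_i-Y_i|>R/2)\le Ce^{-cR^2}/\lambda$. Apply the last display to the indicators of cubes of side $h$ that partition $[-R,R]^d$, and to the indicator of its complement. This gives
$$E\|T\nu_n-\nu_n\|\le C\{h+(R/h)^dr_n+F_n(|y|>R/2)+e^{-cR^2}/\lambda\}.$$
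In the first setting, let $n\to\infty$, then $h\to0$ and $R\to\infty$. In the second, take $R=\log n$ and $h$ a small negative power of $n$. With Lemma A.1 we obtain numbers $\rho_n\to0$ such that
$$\|T\nu_n-\nu_n\|+\|D_{\nu_n}-D\|_{C^2}+\|D_{\nu_n}-D\|_{L^1}\le\rho_n\tag{A.2}$$
with probability tending to 1. In the second setting we can take $\rho_n=n^{-c}$.

We can now prove (a)–(c). Lemma A.1 gives $\int|q_{\nu_n}^{-1}-q_\nu^{-1}|f\to0$. Any vague limit of $\nu_n$ therefore has the same convolution with $\phi$ as $\nu$, so $\nu_n\to\nu$ weakly. By (2),
$$E[X_i\mid X_{-i}]=Y_i+\nabla\log q_{\nu_{-i}}(Y_i),$$
and bounded convergence proves (a). Weak convergence also gives (c), by covering a large ball with small closed cubes.

For (b), let $\nu_n^{(j)}=n^{-1}\sum_i1\{N_i=j\}\delta_{X_i}$ and $\nu_n^{(0)}=\lambda\,dx$. Formulas (2), (A.1), and (A.2) give
$$\int t\,d\nu_n^{(j)}=\int tD\,d\nu_n^{(j-1)}+o_P(1).$$
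By induction, $jK_j/n\to\lambda\int D^j$. The limit of $K/n$ follows because $\sum_{j>J}K_j\le n/J$.

*Part B: A gamma process.* We use the gamma process form of the posterior (compare Lo and Weng 1989). We also use the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4). It states that an expected sum over distinct points of a Poisson process equals an integral against the product intensity, with those points added to the process.

Let $\Gamma^0=\sum w\delta_x$ have Poisson intensity $n\lambda w^{-1}e^{-nw}dw\,dx$, independently of $\mathbf X$. With independent standard exponential variables $e_i$, put
$$\Gamma=\Gamma^0+n^{-1}\sum_ie_i\delta_{X_i},\qquad L(\Gamma)=\prod_i(\phi*\Gamma)(Y_i).$$
Expand the product $L$ over partitions, apply the Mecke formula, and compare with (1). This shows that the law of $\Gamma$ has density proportional to $L$ with respect to the law of $\Gamma^0$.

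Define
$$\hat D_\Gamma(x)=n^{-1}\sum_i\frac{\phi(Y_i-x)}{(\phi*\Gamma)(Y_i)}.$$
Concavity of the logarithm gives, when $\Gamma'-\Gamma$ is a finite signed measure,
$$n\int\hat D_{\Gamma'}\,d(\Gamma'-\Gamma)\le\log\frac{L(\Gamma')}{L(\Gamma)}\le n\int\hat D_\Gamma\,d(\Gamma'-\Gamma).\tag{A.3}$$

Given $\mathbf X$, the measure $\Gamma$ is a gamma process with shape $n(\lambda\,dx+\nu_n)$ and rate $n$. So the log moment generating function of $(\phi*\Gamma)(Y_i)-q_{\nu_n}(Y_i)$ is at most $C\theta^2/n$ for $|\theta|\le n$. With probability tending to 1, all these differences are at most $n^{-1/3}$ in absolute value. In that case
$$\|\hat D_\Gamma-D_{\nu_n}\|_{C^2}\le C(n^{-1/3}+\|F_n-F\|)/\lambda^2 .$$

Let $B$ be a ball with center $x_0$ and radius $\delta\le c\lambda$. After enlarging $\rho_n$, still to a negative power of $n$ in the second setting, the event
$$\mathcal G=\Big\{\Gamma(B)\le2,\ \ \min_i(\phi*\Gamma)(Y_i)\ge\lambda/2,\ \ \|\hat D_\Gamma-D\|_{C^2}\le\rho_n\Big\}$$
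has probability tending to 1.

*Part C: Splitting an atom.* A *split* replaces an atom $w\delta_x$ by $w_1\delta_{x_1}+w_2\delta_{x_2}$, where
$$w_1+w_2=w,\qquad x_1=x+(w_2/w)\Delta,\qquad x_2=x-(w_1/w)\Delta .$$
Its inverse is a *merge*. Such moment-preserving moves were used by Richardson and Green (1997). The identity below is a spatial relative of the split-and-merge invariance of the Poisson–Dirichlet law (see Pitman 2002).

Write $\Gamma^s$ for the measure after the split. For any $\Phi\ge0$,
$$E\sum_{\text{pairs}}w_1w_2\,\Phi(\Gamma;\text{pair})=n\lambda\,E\sum_{\text{atoms}}w\int_0^w\!dw_1\int d\Delta\ \Phi(\Gamma^s;\text{new pair})\frac{L(\Gamma^s)}{L(\Gamma)},\tag{A.4}$$
where the pairs are ordered pairs of distinct atoms. To prove this, apply the Mecke formula to both sides. The left side becomes an integral against $(n\lambda)^2e^{-n(w_1+w_2)}dw_1\,dw_2\,dx_1\,dx_2$. The right side becomes the same integral in the variables $(w,w_1,x,\Delta)$, and the Jacobian is 1.

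Suppose that $x_1,x_2\in B$ and that one of $\Gamma$ and $\Gamma^s$ belongs to $\mathcal G$. The move changes $\phi*\Gamma$ by at most $C\delta^2$, and so changes $\hat D_\Gamma$ by at most $C\delta^2/\lambda^2$ in $C^2$. On $B$, the Hessians of both $\hat D_\Gamma$ and $\hat D_{\Gamma^s}$ are therefore within $\rho_n+C\delta/\lambda$ of $\nabla^2D(x_0)$.

Let $v_-$ be the least eigenvalue of $-\nabla^2D(x_0)$ minus this error, and let $v_+$ be the greatest eigenvalue plus this error. The move preserves mass and first moment, so (A.3) and Taylor's theorem give
$$\exp\Big\{-nv_+\frac{w_1w_2}{2w}|\Delta|^2\Big\}\le\frac{L(\Gamma^s)}{L(\Gamma)}\le\exp\Big\{-nv_-\frac{w_1w_2}{2w}|\Delta|^2\Big\}.\tag{A.5}$$

Suppose now that $d\ge3$ and $v_->0$. Take $\Phi=1\{\Gamma\in\mathcal G;\ x_1,x_2\in B\}$ in (A.4). Since $w_1w_2/w\ge\min(w_1,w_2)/2$, the integral over $w_1$ is at most $8/(nv_-|\Delta|^2)$. Thus
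$$E\Big[\sum_{\text{pairs in }B}w_1w_2;\ \mathcal G\Big]\le\frac{C\lambda}{v_-}\int_{|\Delta|\le2\delta}\frac{d\Delta}{|\Delta|^2}\le\frac{C\lambda\delta^{d-2}}{v_-}.$$

Let $R_B=\sum|S||S'|/n^2$, summed over ordered pairs of distinct clusters located in $B$. Given $\mathbf X$, the weight $w_S$ that $\Gamma$ puts on cluster $S$ is gamma with shape $|S|$ and rate $n$. It exceeds $|S|/(2n)$ with probability at least $1/2$, independently over clusters. Keeping only such clusters in $R_B$ gives a variable $R'_B\le1$ with $E[R'_B\mid\mathbf X]\ge R_B/4$ and $R'_B\le4\sum w_1w_2$.

If $M_B$ is the largest cluster share in $B$, then $R_B\ge\{\nu_n(B)-M_B\}^2$. Consequently
$$E\{\nu_n(B)-M_B\}^2\le C\lambda\delta^{d-2}/v_-+4P(\mathcal G^c).\tag{A.6}$$

*Part D: Proof of (d).* By (c) we may assume $d\ge3$. Surround each of the finitely many points of $\{D=1\}$ by a ball $B$ of small fixed radius $\delta$. By regularity, $v_-$ stays bounded below as $n\to\infty$ and then $\delta\to0$. Also $\nu_n(B)\to\nu(B)$, and $\nu(B)$ decreases to the mass of the center as $\delta\to0$.

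By (A.6), one cluster carries all of $\nu_n(B)$, apart from an error that vanishes in the same double limit. Outside the balls $\nu$ has no atoms, so all clusters there have size $o_P(n)$. This proves (d). ∎

### A.3 Proof of Theorem 3

*Part A: The shape of $D$.* By uniqueness, $\nu$ is rotation invariant. Put $\varepsilon=\sqrt\lambda$, $U_\lambda=(1-D)/\varepsilon$, and
$$\Lambda(y)=\frac{q_\nu(y)}{\phi(y)}=\int\cosh(x\cdot y)\,e^{-|x|^2/2}\{\lambda\,dx+\nu(dx)\}.$$
Write $\Lambda(y)=\Lambda(0)\{1+\varepsilon W(|y|)\}$ and $\tilde W=W/(1+\varepsilon W)$. The function $W(r)$ is a power series in $r^2$ with positive coefficients and no constant term. With $Z$ standard normal, $D(x)=E[1/\Lambda(x+Z)]$. Therefore
$$\Lambda(0)\{U_\lambda(x)-U_\lambda(0)\}=E\tilde W(|x+Z|)-E\tilde W(|Z|)=\int_0^\infty\tilde W'(r)H(x,r)\,dr,\tag{A.7}$$
where $H(x,r)=P(|x+Z|>r)-P(|Z|>r)$.

The variable $|x+Z|^2$ is $\chi^2_{d+2J}$, with $J$ Poisson of mean $|x|^2/2$. So $H$ increases with $|x|$, and
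$$H\ge c\min(|x|^2,1)\ \ (1\le r\le2),\qquad H\ge cP(|x+Z|>r)\ \ (|x|,r\ge1).\tag{A.8}$$
The second bound uses $\sup_{r\ge1}P(\chi^2_d>r^2)/P(\chi^2_{d+2}>r^2)<1$.

Thus $U_\lambda$ increases with $|x|$, and 0 is the only maximum of $D$ and is nondegenerate. This proves regularity and $\nu_c=m(\lambda)\delta_0$. By (4),
$$\Lambda(0)W(|y|)=\int\{\cosh(x\cdot y)-1\}\,e^{-|x|^2/2}\frac{dx}{U_\lambda(x)}.\tag{A.9}$$

*Part B: Bounds for small $\lambda$.* Theorem 1 gives $\nu\to\delta_0$. Hence $\Lambda(0)\to1$ and $\varepsilon W(2)\to0$. Since $W(2)\ge4W(1)$, we have $\tilde W(2)\ge2W(1)\ge2\tilde W(1)$ for small $\lambda$. Then (A.7) and (A.8) give
$$U_\lambda(x)\ge cW(1)\min(|x|^2,1).\tag{A.10}$$
Substitution in (A.9) gives $W(1)\le C/W(1)$, so $W(1)\le C$.

Let $|x|\ge1$. Integrating (A.7) over $1\le r\le2|x|$ gives
$$U_\lambda(x)\ge c|x|^{-1}e^{-|x|^2/2}\min\{W(2|x|),1/\varepsilon\}.$$
Next restrict (A.9), with $y=2x$, to the ball of radius $1/(4|x|)$ that touches the sphere of radius $|x|$ from inside at $x$. By monotonicity of $U_\lambda$,
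$$W(2|x|)\ge c|x|^{-d}e^{3|x|^2/2}/U_\lambda(x).$$
Put $r_\varepsilon=\sqrt{\log(1/\varepsilon)}$. The last two bounds, and monotonicity again, show that
$$U_\lambda(x)\ge c|x|^{-d}e^{|x|^2/2}\ \ (1\le|x|\le r_\varepsilon),\qquad U_\lambda(x)\ge\varepsilon^{-1/3}\ \ (|x|>r_\varepsilon).\tag{A.11}$$

Split (A.9) at radii 1 and $r_\varepsilon$. On the unit ball use $\cosh(x\cdot y)-1\le|x|^2e^{|y|}$ and $\int_{|x|\le1}|x|^2/U_\lambda\le CW(1)$. This gives
$$W(r)\le Ce^r+C(1+r)^de^{r^2/4}+C\varepsilon^{1/3}e^{r^2/2}.$$
Since $\tilde W\le\min(W,1/\varepsilon)$ and $\min(\varepsilon^{1/3}e^{r^2/2},1/\varepsilon)\le e^{3r^2/8}$, we have $\tilde W(r)\le Ce^{3r^2/8}$. By (A.7), $U_\lambda-U_\lambda(0)$ is bounded in $C^3$ on compact sets.

If $U_\lambda(0)>0$, then $\nu$ has a density bounded by $\varepsilon/U_\lambda(0)$. As $\nu\to\delta_0$, this forces $U_\lambda(0)\le C\varepsilon$. Thus $U_\lambda$ is bounded on the unit ball, and (A.9) gives $W(1)\ge c$.

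*Part C: The limit.* Along a subsequence, $U_\lambda\to U$ in $C^2$ on compact sets. The bounds of Part B justify dominated convergence in (A.9) and then in (A.7). Since
$$e^{-|x'|^2/2}E\cosh\{x'\cdot(x+Z)\}=\cosh(x\cdot x'),$$
the limit solves (5).

The lower bound required of a tempered function follows from (A.10) and (A.11). The upper bound then follows from (5) and the inequality
$$\cosh(x\cdot x')-1\le C\min(|x|^2,1)\min(|x'|^2,1)\exp\Big\{\frac{|x|^2+|x'|^2}2-\frac{(|x|-|x'|)^2}4\Big\}.\tag{A.12}$$

*Part D: Uniqueness.* Let $U_1$ and $U_2$ be tempered solutions. Put
$$\bar U=\sqrt{U_1U_2},\qquad h=\frac{U_1-U_2}{\bar U},\qquad k(x,x')=\frac{\cosh(x\cdot x')-1}{\bar U(x)\bar U(x')}.$$
Subtracting the two equations gives $h=-\int k(\cdot,x')h(x')\,dx'$. By Cauchy–Schwarz, $\int k\,dx'\le1$. So $k$ defines a bounded operator on $L^2$, and the power series of $\cosh$ shows that it is positive semidefinite.

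The function $h$ grows at most polynomially. Choose $p$ so that $\chi h\in L^2$, where $\chi(x)=(R+|x|)^{-p}$ and $R\ge1$. Let
$$\omega(x,x')=\frac{\{\chi(x)-\chi(x')\}^2}{\chi(x)\chi(x')}.$$
Multiply the equation for $h$ by $\chi^2h$, integrate, and symmetrize:
$$\|\chi h\|_2^2=-\langle\chi h,k\,\chi h\rangle-\tfrac12\iint k\,\omega\,(\chi h)(x)(\chi h)(x')\le\tfrac12\|\chi h\|_2^2\,\sup_x\int k\,\omega\,dx'.$$

In the rest of this part constants depend on $U_1$ and $U_2$. Where $\big||x|-|x'|\big|\le\sqrt{R+|x|}$, we have $\omega\le C/R$ for large $R$. Elsewhere $\omega\le2(1+\big||x|-|x'|\big|)^p$, and by (A.12) this region contributes at most $C(1+|x|)^Ce^{-(R+|x|)/8}$. So the supremum is finite, which justifies the integrations, and it tends to 0 as $R\to\infty$. Hence $h=0$.

*Part E: Consequences.* The whole family $U_\lambda$ converges to $U$. Differentiating (5) at 0 gives
$$-\nabla^2D(0)=(c_d+o(1))\sqrt\lambda\,I.\tag{A.13}$$
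The density in (4) is $\varepsilon D/U_\lambda$, and $D\to1$ pointwise. Also
$$\int_{|x|>r_\varepsilon}\frac D{U_\lambda}\,dx\le\varepsilon^{1/3}\int\min(1,\phi*\phi/\lambda)\,dx\to0 .$$
For $d\ge3$, (A.10) and (A.11) give an integrable bound on the remaining region, so $\{1-m(\lambda)\}/\varepsilon\to\int dx/U$. This completes the proof. The same bounds show that, for $d\ge2$ and $\delta\le1/2$,
$$\nu\{|x|\ge\delta\}\le C\sqrt\lambda\,\log(1/\delta).\tag{A.14}$$
∎

### A.4 Proof of Theorem 4

*Part A: Localization.* Use Section A.2 with $x_0=0$ and $\delta=\lambda^2$. By (A.13), $v_\pm\sim c_d\sqrt\lambda$.

Let $\chi$ be a cutoff that is 0 for $|x|\le\delta/4$ and 1 for $|x|\ge\delta/2$, with Lipschitz constant $4/\delta$. By (A.10) and $W(1)\ge c$, the function $t=\chi/(1-D)$ has supremum and Lipschitz constant $n^{o(1)}$. So (A.2) gives
$$\int\chi\,d\nu_n=\lambda\int tD\,dx+o_P(1)=\int\chi\,d\nu+o_P(1),$$
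which tends to 0 by (A.14). Thus $\nu_n(B)$ and $\nu_n(B/2)$ tend to 1. The same holds for $\Gamma(B)$ and $\Gamma(B/2)$, whose conditional variances are $O(1/n)$. For $d\ge3$, (A.6) now proves (a).

*Part B: An equation for the distribution of scales.* Let $d=2$, and suppose first that $b<\infty$. Let $s(w)$ be $-\log w/\log n$, truncated to $[0,1]$, and put
$$\zeta_n=\sum_{\text{atoms in }B}w\,\delta_{s(w)}.$$
Along a subsequence, $\zeta_n$ converges in law to a random probability measure $\zeta$ on $[0,1]$. Write $Q(s)=\zeta[0,s]$. A split within $B$ changes $\zeta_n$, in the norm $\|\cdot\|$, by at most
$$\sum_{l=1,2}\frac{w_l\log(w/w_l)}{\log n}\le\frac{w\log2}{\log n}.$$

Let $\Xi\ge0$ be a bounded Lipschitz function of $\zeta_n$, and let $h\ge0$ be continuous on $[0,1]$. In (A.4) take
$$\Phi=\Xi(\zeta_n)\,h\{s(\min(w_1,w_2))\}\,1\{x_1,x_2\in B\},$$
multiplied by one of two indicators.

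For an upper bound, use the indicator that the measure containing the pair lies in $\mathcal G$. Put $\kappa_\pm=2\pi\lambda/v_\pm$, so that $\kappa_\pm\to0$ and $\kappa_\pm\log n\to b$. By (A.5), $n\lambda$ times the integral of the likelihood ratio over $\Delta$ is at most
$$\min\{Cn\lambda\delta^2,\ \kappa_-(1/w_1+1/w_2)\}.$$
By symmetry, integrate over $w_1\le w/2$ and double. The range $w_1<1/n$ contributes $O(\lambda\delta^2)$, and the term $1/w_2$ contributes $O(\kappa_-)$. What remains is
$$2b\int_{s(w)}^1h(s)\,ds+o(1),\tag{A.15}$$
uniformly for $w\le2$.

For a lower bound, use the indicator that the merged measure lies in $\mathcal G$. On the right side of (A.4), keep only $x\in B/2$, $|\Delta|\le\delta/2$, and $\min(w_1,w_2)\ge n^{-1+\eta}$. The Gaussian on the left of (A.5) then has standard deviation at most $n^{-\eta/2+o(1)}=o(\delta)$. So $n\lambda$ times its truncated integral is $(1-o(1))\kappa_+(1/w_1+1/w_2)$. Letting $n\to\infty$ and then $\eta\to0$ gives (A.15) again.

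Both indicators imply $\Gamma(B)\le2$, and $P(\mathcal G)\to1$. The two bounds therefore show that
$$E\Big[\Xi(\zeta_n)\sum_{\text{pairs in }B}w_1w_2\,h\{s(\min(w_1,w_2))\};\ \Gamma(B)\le2\Big]\to2b\,E\Big[\Xi(\zeta)\int_0^1hQ\,ds\Big].\tag{A.16}$$

If $h(0)=0$, then $\sup_{w\le2}w\,h(s(w))\to0$, so the diagonal may be added to the sum. The sum then becomes $\iint h(\max(s,s'))\,d\zeta_n\,d\zeta_n$, whose limit is $\int h\,d(Q^2)$. Since $\Xi$ and $h$ are arbitrary, almost surely
$$d(Q^2)=2bQ\,ds\quad\text{on }(0,1].$$
Thus $Q$ is continuous on $[0,1]$ and has slope $b$ wherever it is positive. It is nondecreasing and $Q(1)=1$, so
$$Q(s)=\{1-b(1-s)\}_+ .$$
This limit is not random and does not depend on the subsequence.

*Part C: The largest atom.* In (A.16) take $\Xi=1$, and take $h\le1$ equal to 1 on $[0,\eta]$ and to 0 beyond $2\eta$. Let $w_*$ be the largest weight in $B$. On the event $\Gamma(B)\le2$, the sum over pairs is at least $(\zeta_n[0,\eta]-w_*)^2-n^{-2\eta}$. Its limiting expectation is at most $4b\eta$.

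Since $\zeta_n[0,\eta]\to Q(\eta)$, letting $\eta\to0$ shows that $w_*\to Q(0)=(1-b)_+$ and that the second largest weight tends to 0.

If $b=\infty$, use only the lower bound of Part B, with $\Xi=h=1$. The left side of (A.4) is at most 4, while $\kappa_+\log n\to\infty$. Hence $\zeta_n[0,1-2\eta]\to0$ for every $\eta>0$. So $\zeta_n\to\delta_1$ and $w_*\to0$.

*Part D: Return to clusters.* We have $\Gamma^0(B)\to0$ and $\nu_n(B)\to1$. Because $w_S$ is gamma with shape $|S|$ and rate $n$,
$$E\sum_S\Big(w_S-\frac{|S|}n\Big)^2=\frac1n,\qquad E\sum_Sw_S\Big|\log\frac{nw_S}{|S|}\Big|\le C .$$
The first relation transfers the limits of the two largest weights to $M_1$ and $M_2$. The weights are conditionally independent, so the two relations also show that, for Lipschitz $g$,
$$\int g\,d\zeta_n-\frac1n\sum_ig\Big(1-\frac{\log N_i}{\log n}\Big)\to0 .$$
The formula for $Q$ now gives the stated law of $\log N_i/\log n$. ∎

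### A.5 Proof of Theorem 5 and the Corollary

Consider any sequence of distributions $G$ satisfying the hypotheses with $\delta\to0$. Constants may now depend on $\lambda$ and the $p_j$. Let $\nu_j$ and $D_j$ be the solution for the distribution $\delta_0$ and the parameter $\lambda/p_j$. Put $\mu=\sum_jp_j\nu_j(\cdot-\theta_j)$. By dominated convergence,
$$\frac f{q_\mu}-\sum_j\frac{p_j\phi}{\lambda+p_j\,\phi*\nu_j}(\cdot-\theta_j)\to0\quad\text{in }L^1 .$$
So $D_\mu-\sum_jD_j(\cdot-\theta_j)\to0$ in $L^1$ and in $C^2$. Each $D_j$ vanishes at infinity, with its derivatives, and so $\|T\mu-\mu\|\to0$.

The constants in Lemma A.1 do not depend on $G$. Hence $D-\sum_jD_j(\cdot-\theta_j)\to0$ in $C^2$. The lemma also shows that $\nu(\cdot+\theta_j)\to p_j\nu_j$ vaguely.

Each $D_j$ is at most 1, and its only maximum is at 0 and is nondegenerate. So there is an $r>0$ such that eventually $D\le1-c$ outside the balls $B_j$ of radius $r$ about the $\theta_j$, and $\nabla^2D\le-cI$ inside them. The maximizer $x_j$ of $D$ in $B_j$ satisfies $x_j-\theta_j\to0$. Since $D\le1$, we have $1-D\ge c|x-x_j|^2$ on $B_j$.

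Thus the solution is regular, and $\nu_c$ is carried by the $x_j$. Because $d\ge3$, the functions $D/(1-D)$ are uniformly integrable on these balls. Therefore
$$\nu\{x_j\}=\nu(B_j)-\lambda\int_{B_j}\frac D{1-D}\,dx\to p_j\nu_j\{0\}=p_j\,m(\lambda/p_j).$$
This proves Theorem 5.

For the corollary, use Theorem 3 to choose $\lambda_1$ with $m(\lambda_1)>1-\eta/2$. Theorem 5 with $k=1$ and Theorem 2(d) give the second statement for all small $\tau$. Fix such a $\tau$. By Theorem 1, $\nu$ converges weakly to the atomless measure $G$ as $\lambda\to0$, so its largest atom tends to 0. Also, $\nu$ has no atoms when $\lambda\ge(4\pi)^{-d/2}$. Theorem 2(c) gives the other two statements. ∎
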